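# Equalizing Two SVM Weights by Data Poisoning Is NP-Hard at Every Polyak–Łojasiewicz Condition Number above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-targeted poisoning attacks on constrained learners lead to nonsmooth bi-level problems. Wang et al. (2025) solve them by semi-derivative descent and prove the rate $(1-\sigma/L)^k$, using strong convexity and a Taylor bound. We ask what remains if convexity is replaced by the Polyak–Łojasiewicz inequality used in their proof, and curvature is bounded only between kinks. The victim is a linear support vector machine (SVM) of unrestricted dimension. The attacker moves one margin-violating training point in order to equalize two weights. If $L=\sigma$, one step reaches the target. For every fixed ratio $L/\sigma>1$, finding any improvement, or even one descent direction, is NP-hard. If nearly steepest directions are supplied for free, halving the objective is PLS-complete. We also prove unconditional query lower bounds at every such ratio. The hard SVMs satisfy the standard sensitivity conditions throughout the attack region. All guarantees concern relative error.

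**Keywords:** Data poisoning attack; Semi-derivative; Lipschitz continuity; Computational complexity

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x\in\mathbb R^n$ | features controlled by the attacker; the pristine value is $0$ |
| $\Omega$ | attack region $\{\lVert x\rVert\le\delta\}$, in the Euclidean norm |
| $r(x)$, $G(x)=r(x)^2$ | distance to the target, and attack objective |
| $Df(x)(d)$ | semi-derivative of $f$ at $x$ along $d$ |
| $\sigma$, $L$ | slope and curvature constants |
| $z_+$ | coordinatewise positive part of $z$ |

## 1. Introduction

A model-targeted poisoning attack alters training data so that the learned model acquires a property chosen by the attacker. Many learners, including those in transportation systems, solve constrained problems. Their solutions typically depend on the data in a Lipschitz way, with kinks where the active constraints change.

Wang et al. (2025) handle these kinks by following the most negative semi-derivative. They prove linear convergence for a strongly convex attack objective, and illustrate the method by equalizing two weights of a linear SVM. Their proof uses strong convexity only to bound the steepest slope from below. For smooth objectives that bound suffices without convexity (Polyak, 1963; Karimi et al., 2016). It is therefore natural to hope for the same extension to constrained learners, at least when $L/\sigma$ is close to one.

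This paper shows that the extension holds at $L/\sigma=1$ and at no larger fixed ratio. There are two separate obstacles. Finding a descent direction is NP-hard. Even when good directions are given, halving the objective is as hard as general local search.

The first obstacle is a statement about ReLU networks of independent interest. For every fixed $\varepsilon>0$, it is NP-hard to distinguish two kinds of $1$-Lipschitz network:

- the origin is a global minimizer;
- **every** point has a descent direction of slope at least $1-\varepsilon$.

## 2. Related Works

Biggio et al. (2012) introduced gradient attacks on SVMs. Suya et al. (2021) and Lu et al. (2023) study which targets can be reached by inserting points. Here reachability is guaranteed, and the question is the cost of finding the attack.

Testing local optimality is hard for quadratic programs (Murty and Kabadi, 1987), bi-level programs (Vicente et al., 1994), and piecewise affine functions (Tian and So, 2025; Ye, 2026). These results concern the slope at one point. Our reduction keeps the slope within a factor $1-\varepsilon$ of the Lipschitz constant at all points simultaneously.

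The closest result is by Kornowski et al. (2024), building on Kornowski and Shamir (2022). They prove a $2^{\Omega(n)}$ local-query bound for $1$-Lipschitz functions whose slope is at least $1/100$ outside the minimizers. Kornowski (2026) proves an exponential bound for deterministic algorithms seeking Goldstein stationarity. We take the slope ratio to one and prove hardness for explicit instances of polynomial size, as a white-box attack requires. Our functions lack the Clarke regularity of theirs, and our bound for full local oracles has a smaller exponent.

Li et al. (2026) represent ReLU networks by parametric quadratic programs, whose active constraints become dependent at kinks. Our representation is an SVM with independent active constraints.

Several ingredients are borrowed. Hidden cones come from Kornowski and Shamir (2022), and the use of codes in Euclidean reductions from Rubinstein (2016). We also use shifted sampling (Daskalakis et al., 2009), polyhedral norms (Ben-Tal and Nemirovski, 2001), slow rotation across scales (John, 1961), and recursive checkpointing (Bennett, 1989).

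## 3. Background and Problem Formulation

### 3.1. Bi-level Attack Model

The victim solves

$$
\min_{w,b,\xi}\ \tfrac12\|w\|^2+\sum_i\xi_i
\quad\text{s.t.}\quad y_i(\langle w,X_i\rangle+b)\ge1-\xi_i,\quad \xi_i\ge0. \tag{1}
$$

The attacker sets $n$ features of the point $X_0$ to $x\in\Omega$. As in the experiment of Wang et al., the objective is

$$G(x)=r(x)^2,\qquad r(x)=|w_1(x)-w_2(x)|.$$

**Definition 1 (Instance).** An instance consists of rational data for (1) and a radius $\delta$, such that for every $x\in\Omega$ the solution is unique and has $\xi_0>0$.

The loss of $X_0$ can then be replaced by its linear branch. Thus $x$ enters only the linear term of a convex quadratic program, and $r$ is piecewise affine.

**Definition 2 (Stable instance).** An instance is *stable* if, at every $x\in\Omega$, the active constraint gradients are independent and the strong second-order sufficient condition holds. These are the hypotheses of Theorem 1 of Wang et al.

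### 3.2. Why Weaker Assumptions Are Needed

Semi-derivative descent takes a unit vector $d$ minimizing $DG(x)(d)$ and moves a distance $-DG(x)(d)/L$. For an attainable target, its analysis combines

$$DG(x)(d)\le-\sqrt{2\sigma G(x)} \tag{2}$$

with

$$G(x+td)\le G(x)+t\,DG(x)(d)+Lt^2/2. \tag{3}$$

Wang et al. derive (2) from strong convexity. In our setting, $G$ is the square of an affine function on each piece, so it is never strongly convex for $n\ge2$. Moreover, a convex function satisfying (3) for all steps has no kinks: limits from points of differentiability give a touching quadratic majorant everywhere. We therefore assume (2) directly and require (3) only up to the first kink.

## 4. Condition Number and Complexity of the Attack

### 4.1. Assumptions

**Assumption 1.** At each interior point of $\Omega$ with $G(x)>0$, some unit vector $d$ satisfies (2).

**Assumption 2.** The function $r$ is $\sqrt{L/2}$-Lipschitz on $\Omega$. Equivalently, the one-sided second derivative of $G$ along every unit-speed ray is at most $L$.

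**Assumption 3.** The budget satisfies $\delta\ge4\sqrt{2G(0)/\sigma}$.

An instance satisfying all three is *regular*, with condition number $L/\sigma$. The constants are given to the attacker.

### 4.2. Threshold for Efficient Attacks

**Theorem 1.** Every regular instance has a point $x\in\Omega$ with $G(x)=0$. If $L=\sigma$, one step of semi-derivative descent reaches such a point, and such a point can be computed in polynomial time.

*Proof: see Appendix C.2.*

**Theorem 2.** Fix $\varepsilon>0$. A Boolean formula $\varphi$ can be converted in polynomial time into a stable instance satisfying Assumptions 2 and 3, with $L\le(1+\varepsilon)\sigma$ and $G(0)>0$, such that:

- **(a)** If $\varphi$ is satisfiable, the instance is regular.
- **(b)** If $\varphi$ is unsatisfiable, $0$ minimizes $G$ on $\Omega$.
- **(c)** Any rational $x\in\Omega$ with $G(x)<G(0)$, and any rational $d$ with $DG(0)(d)<0$, yields a satisfying assignment in polynomial time.

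*Proof: see Section 5.*

### 4.3. Attacks with Free Descent Directions

**Definition 3 (Direction routine).** A *direction routine* for a family of regular instances is a polynomial-time algorithm with the following property. Given a rational interior $x$ with $G(x)>0$, it returns a rational $d\ne0$ such that $d/\|d\|$ satisfies (2). It may use side information of polynomial size supplied with the instance.

Such a direction attains at least the fraction $\sqrt{\sigma/L}$ of the steepest slope. Recall that PLS is the class of polynomial local search problems (Johnson et al., 1988).

**Theorem 3.**

- **(a)** For every family of regular instances with a direction routine, finding $x\in\Omega$ with $G(x)=0$ reduces to a problem in PLS.
- **(b)** For each $\varepsilon>0$, there is such a family, stable and with $L\le(1+\varepsilon)\sigma$, on which finding $x\in\Omega$ with $G(x)\le G(0)/2$ is PLS-hard.

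*Proof: see Appendix C.2 for (a) and Section 5 for (b).*

**Corollary 1.** For each $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. Suppose a randomized algorithm sees $G$ only through queries. Suppose it halves $G$ with probability at least $1/2$ on every stable regular instance with $L\le(1+\varepsilon)\sigma$, whatever the size of the training set. Then it needs:

- **(a)** $2^{cn}$ queries, if a query $(x,d)$ returns $G(x)$ and $DG(x)(d)$;
- **(b)** $2^{n^c}$ queries, if a query $x$ returns the germ of $G$ at $x$, which includes all exact steepest directions.

*Proof: see Appendix C.3.*

## 5. Implementing Hard Functions as Poisoning Attacks

A *circuit* is a straight-line program of rational affine operations and maxima, equivalently a ReLU network. We say that $F$ *climbs at rate $\lambda$* at $x$ if $DF(x)(d)\ge\lambda$ for some $\|d\|\le1$. Fix $\theta$ with $1/\theta$ a sufficiently large integer. Constants in $O(\theta)$ are absolute.

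**Lemma 1.** Given a circuit computing $f\ge0$ on the ball of radius $1/2$, one can construct in polynomial time a stable instance with $\delta=1/2$ and $r=\mu f$, for a rational $\mu>0$. Any smaller rational $\mu>0$ can also be realized.

*Proof: see Appendix C.1.*

**Proposition 1.** From a formula $\varphi$ one can construct in polynomial time a circuit for a positively homogeneous, $(1+O(\theta))$-Lipschitz function $F$ such that:

- If $\varphi$ is satisfiable, $F$ climbs at rate $1-O(\theta)$ everywhere. Otherwise $F\le0$.
- Any rational $y$ with $F(y)>0$ yields a satisfying assignment in polynomial time.

*Proof: see Appendix A.2.*

For the second construction we use the standard PLS-complete problem. Its input consists of Boolean circuits $\operatorname{succ}:\{0,1\}^m\to\{0,1\}^m$ and $\operatorname{val}:\{0,1\}^m\to\{1,\dots,2^m-1\}$. A *local optimum* is a string $v$ with $\operatorname{val}(\operatorname{succ}v)\le\operatorname{val}(v)$.

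**Proposition 2.** From these circuits one obtains a number $T>0$ and a $(1+\theta)$-Lipschitz function $F\ge0$ such that:

- The number $T$, and a circuit for $F$ on the ball of radius $8T$, are computable in polynomial time.
- Wherever $F<T$, it climbs at rate $1-O(\theta)$. At rational points, such a direction is computable in polynomial time.
- Any rational $x$ with $F(x)>T/4$ yields a local optimum in polynomial time.

*Proof: see Appendix B.*

**Proof of Theorems 2 and 3(b).** Take $F$ from the relevant proposition, with $T=1$ for Proposition 1. Let $\Lambda$ be its Lipschitz bound and $\lambda\ge1/2$ its stated climbing rate. Lemma 1 gives

$$r(x)=\mu\,\big(T-F(16Tx)\big)_+.$$

Set $\sigma=2(16T\mu\lambda)^2$ and $L=2(16T\mu\Lambda)^2$. Then $L/\sigma=1+O(\theta)\le1+\varepsilon$ for small $\theta$.

Assumption 2 is immediate. Assumption 3 follows from $r(0)\le\mu T$. Climbing gives Assumption 1 and, in Proposition 2, the direction routine.

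In Proposition 1, $G(x)<G(0)$ implies $F(x)>0$, and $DG(0)(d)<0$ implies $F(d)>0$. In Proposition 2, halving $G$ implies $F(16Tx)\ge(1-2^{-1/2})T>T/4$. ∎

## 6. Concluding Remarks

Under Assumptions 1–3, the rate $(1-\sigma/L)^k$ survives only at condition number one. At every larger fixed condition number, no algorithm halves the objective in polynomial time unless P = NP. This does not contradict the theorem of Wang et al., whose hypotheses are stronger.

The results have three limits. First, the target is one linear condition on the weights. If the whole solution is prescribed in our setting, the KKT conditions become linear in $x$ and the multipliers. Second, the scale $\mu$ can be exponentially small, so the results concern relative error, as the rate itself does. Third, the dimension grows quickly as $\varepsilon$ decreases, by a factor $2^{O(1/\varepsilon^2)}$ in Theorem 2. How fast $\varepsilon$ may decrease with $n$ before the attack becomes easy remains open.

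## Appendix A: Hardness of Finding a Descent Direction

### A.1. Norms, Codes and Circuits

The *$J$-step quarter turn* is the sequence of rational unit vectors $(1-t^2,2t)/(1+t^2)$ for $t=0,1/J,\dots,1$. Consecutive vectors are at most $2/J$ apart.

**Lemma 2.** For $0<\eta<1$, a circuit of size polynomial in $k$ and $1/\eta$ computes a norm $N$ on $\mathbb R^k$, nondecreasing in each $|z_i|$, with $(1-\eta)\|z\|\le N(z)\le\|z\|$. We call $\eta$ its *accuracy*.

*Proof.* In dimension two, let $N_2$ maximize $\langle u,(|z_1|,|z_2|)\rangle$ over the $\lceil2k/\eta\rceil$-step quarter turn. Then iterate $N(z)=N_2(N(z_1,\dots,z_{k-1}),z_k)$. ∎

**Lemma 3.** Fix a rational $\gamma\in(0,1)$. There are explicit rational unit vectors $E_\omega\in\mathbb R^k$, indexed by $\omega\in\{0,1\}^D$, with $k$ polynomial in $D$ and the following property. Given a rational $y\ne0$, all $\omega$ with $\langle E_\omega,y\rangle\ge\gamma\|y\|$ can be listed in polynomial time.

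*Proof.* Let $q=\lceil32\sqrt D/\gamma^3\rceil$, let $p\in(q^2,2q^2]$ be prime, and let $k=q^2p$. Index coordinates by $(i,j)\in\{1,\dots,q^2\}\times\mathbb F_p$. Let $P_\omega$ be the polynomial over $\mathbb F_p$ with coefficients $\omega$, and put

$$E_\omega=q^{-1}\sum_i e_{i,P_\omega(i)}.$$

Call $(i,j)$ heavy if $y_{ij}\ge\gamma\|y\|/(2q)$. At most $4q^2/\gamma^2$ pairs are heavy. The other pairs contribute at most $\gamma\|y\|/2$ to $\langle E_\omega,y\rangle$. By Cauchy–Schwarz, each required $P_\omega$ therefore passes through at least $\gamma^2q^2/4$ heavy pairs.

Guruswami and Sudan (1999) prove that, given $S$ distinct points of $\mathbb F_p^2$ and $t>\sqrt{DS}$, all polynomials of degree at most $D$ through at least $t$ of them can be listed in time polynomial in $S$ and $p$. Our choice of $q$ meets this condition. ∎

**Lemma 4.** Let $f$ be defined on a subset $X$ of a rational box in $\mathbb R^n$, and let $h>0$ be rational. Suppose a polynomial-time algorithm maps each $x^\circ\in h\mathbb Z^n$ to a circuit that equals $f$ at all $x\in X$ with $\|x-x^\circ\|_\infty\le h$. Suppose the coefficients of these circuits have a known common denominator. Then one circuit equal to $f$ on $X$ can be built in polynomial time.

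*Proof.* For $i=0,\dots,2n$, shift all coordinates of $x$ by $ih/(2n+1)$. Compute the bits of the grid point just below the shifted point by binary search, replacing comparisons by steep ramps. The bits are exact unless a shifted coordinate is within $h/(8n+4)$ of $h\mathbb Z$. Each coordinate spoils at most one shift, so at least $n+1$ shifts give an exact grid point within $h$ of $x$.

For each shift, simulate the algorithm with Boolean gates and evaluate the circuit that its output describes. Evaluation only requires multiplying bits $t$ by values $z$ with a known bound $|z|\le B=2^{\mathrm{poly}}$. This product is $\max(-Bt,\min(z,Bt))$.

A majority of the outputs equal $f(x)$. Return their median, using a sorting network. ∎

### A.2. Proof of Proposition 1

There will be two ways to increase $F$: shrinking blocks of coordinates, and writing a satisfying assignment into a block. The weights are chosen so that the second supplies the slope that the first loses as blocks vanish.

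**Construction.** Use Lemma 3 with $\gamma=\theta/2$ to encode assignments, and let $N$ have accuracy $\theta$. Put $M=\theta^{-2}$ and $K=\sum_{l=1}^M4^l$. For $y=(y_1,\dots,y_K)\in(\mathbb R^k)^K$, let $\rho_i=N(y_i)$ and

$$H(y)=\max\Big\{0,\ \max_{i,\ \omega\text{ satisfying }\varphi}\big(\langle E_\omega,y_i\rangle-\theta\rho_i\big)\Big\}.$$

Sort the blocks by increasing $\rho_i$ and divide them into consecutive groups of sizes $4,4^2,\dots,4^M$. Let $s_l$ be $2^{-l}$ times the sum of the $\rho_i$ in group $l$, and let $s_0=0$. Sorting gives

$$s_{l+1}\ge2s_l. \tag{4}$$

With $c_j=\theta\lfloor\sqrt j\rfloor$, define

$$P_j=2\theta s_j+\theta\sum_{l>j}s_l,\qquad F_j=c_jH-P_j,\qquad F=\max_{0\le j\le M}F_j.$$

The function $F$ is positively homogeneous. If $F(y)>0$, then $H(y)>0$, and decoding the blocks gives a satisfying assignment.

**Lipschitz bound.** The function $P_j$ is a weighted sum of the sorted $\rho_i$. Its weights lie in $[0,\theta]$, and their squares sum to at most $\theta^2(M-j+4)$. Almost everywhere, $\nabla H$ is supported on one block and has norm at most $1+\theta$. Hence

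$$\|\nabla F_j\|^2\le\big(c_j(1+\theta)+\theta\big)^2+\theta^2(M-j+4)\le1+O(\theta).$$

**Climbing.** Suppose $\varphi$ is satisfiable. Fix $y$, and let $j$ be the largest maximizing index.

If $j<M$, then $s_{j+1}>0$, since otherwise (4) would give $F_{j+1}\ge F_j$. So all blocks in groups $l\ge j+2$ are nonzero.

For each nonzero block $i$ in group $l$, set

$$d'_i=-\theta\,2^{-\max(l,j+1)}\,y_i/\rho_i.$$

Set $d'_i=0$ on zero blocks. Smaller nonzero blocks shrink at least as fast as larger ones, so the order persists for a short time. Each $s_l$ with $l\ge j+2$ falls at rate $\theta$, and no $s_l$ rises. Therefore

$$-DP_j(y)(d')\ge\theta^2(M-j-1),\qquad \|d'\|^2\le\frac{\theta^2(M-j+1)}{(1-\theta)^2},\qquad\|d'_i\|\le\theta.$$

This settles the case $j=0$.

Let $j\ge1$. We claim that $H(y)=\langle E_\omega,y_i\rangle-\theta\rho_i$ for some block $i$ and satisfying $\omega$. This is clear if $H(y)>0$. If $H(y)=0$, then

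$$0\le F_j-F_0=\theta\Big(\sum_{l<j}s_l-s_j\Big).$$

By (4), this forces $s_j=0$. A zero block and any satisfying $\omega$ then prove the claim.

Let $d$ be $d'$ plus $c_jE_\omega$ in block $i$. Then $DH(y)(d)\ge c_j-O(\theta)$. Changing one $\rho_i$ by $t$ changes the sorted vector by $|t|$ in the $\ell_1$ norm. So the added term changes the derivative of $P_j$ by at most $\theta$. Since $c_j^2=\theta^2j-O(\theta)$,

$$DF_j(y)(d)\ge c_j^2+\theta^2(M-j)-O(\theta)\ge1-O(\theta),$$

$$\|d\|^2\le\|d'\|^2+c_j^2+2\theta\le1+O(\theta).$$

As $F\ge F_j$ with equality at $y$, $F$ climbs at the stated rate.

**Circuit.** Consider the contribution to $H$ of one block $z$, on the set $\|z\|_\infty=1$. Use grid spacing $\theta/(10k)$. Suppose $\langle E_\omega,z\rangle>\theta N(z)$. Then a neighboring grid point satisfies $\langle E_\omega,z^\circ\rangle\ge0.8\theta\|z\|\ge\gamma\|z^\circ\|$.

Decoding $z^\circ$ and retaining the satisfying assignments thus gives the local circuit required by Lemma 4. In the resulting circuit, multiply every constant term by $\|z\|_\infty$. By homogeneity it is now correct on all of $\mathbb R^k$. A sorting network completes the circuit for $F$. ∎

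## Appendix B: Hardness with a Direction Routine

We first build functions that are easy to increase given a string $\omega$, and whose large values reveal $\omega$. We then combine them along a local search. Both stages use the following way of turning a direction gradually.

### B.1. Turning across Scales

Let $\eta\le1/100$, $a=1-3\eta$, and

$$h(s)=\min\{a-(1-4\eta)s,\ 1-\eta-s\}.$$

Let $u_0=e_1,u_1,\dots,u_I$ be nonnegative unit vectors with $\|u_i-u_{i-1}\|^2\le\eta$, and let $N$ have accuracy $\eta/2$. For $z\ge0$, define the gaps $g_i=(2^iu_i-z)_+$ and

$$\psi_0=a\min(z_1,1),\qquad\psi_i=2^ih\big(2^{-i}N(g_i)\big)\quad(i\ge1),\qquad\Psi=\max_i\psi_i.$$

Each $\psi_i$ is nondecreasing, $1$-Lipschitz and at most $a2^i$. It depends only on the coordinates in the support of $u_i$. Also $\Psi\ge0$.

**Lemma 5.**

- **(a)** If $i\ge1$ and the restriction of $z$ to the support of $u_i$ has norm less than $\eta2^{i-1}$, then $\psi_i(z)<0$. In particular, $\Psi(0)=0$.
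- **(b)** If $\Psi(z)<a2^I$ and $i$ is the largest maximizing index, then $g_i\ne0$. Along $g_i/\|g_i\|$, the function $\psi_i$ increases at rate at least $1-5\eta$.

*Proof.* In (a), $N(g_i)>(1-\eta/2)^22^i>(1-\eta)2^i$.

For (b), suppose $g_i=0$. Then $\psi_i=a2^i$, so $i<I$. Furthermore,

$$N(g_{i+1})\le2^i\|2u_{i+1}-u_i\|\le2^i\sqrt{1+2\eta}\le2^i(1+\eta).$$

Since $2h((1+\eta)/2)=a$, we get $\psi_{i+1}\ge\psi_i$, a contradiction.

Moving along $g_i/\|g_i\|$ reduces $N(g_i)$ at rate at least $1-\eta/2$, and $h$ has slope at most $-(1-4\eta)$. For $i=0$, the rate is $a$. ∎

### B.2. Functions That Record a String

**Lemma 6.** Fix a rational $\gamma\in(0,1/2)$. There are $1$-Lipschitz piecewise affine functions $\ell_\omega:\mathbb R^k\to[0,1]$ that climb at rate $1-\gamma$ wherever $\ell_\omega<1$. Given a rational $y$, all $\omega$ with $\ell_\omega(y)\ge\gamma$ can be listed in polynomial time.

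*Proof.* Use the code of Lemma 3 with threshold $\gamma/8$, and let $N$ have accuracy $\gamma/4$. Choose a rational $c>0$ with $1-\gamma/2\le c^2k/12\le1-\gamma/4$. For $v,s\in\mathbb F_p$, put

$$\Delta_{ij}(v,s)=\operatorname{dist}\Big(\frac{y_{ij}}c-\frac{jv+s}p,\ \mathbb Z\Big),\qquad
\ell_\omega(y)=1-c\min_sN\Big(\big(\Delta_{ij}(P_\omega(i),s)\big)_{ij}\Big).$$

This function is $1$-Lipschitz. For a minimizing $s$, moving straight toward a nearest zero of all the $\Delta_{ij}$ gives the climbing rate.

We use the Fourier series

$$\operatorname{dist}(t,\mathbb Z)^2=\frac1{12}+\sum_{l\ne0}\frac{(-1)^l}{2\pi^2l^2}e^{2\pi\mathrm ilt}.$$

The absolute values of its nonconstant coefficients sum to $1/6$. Those with $p\mid l$ sum to $1/(6p^2)$.

Let $Q_s$ be the mean of $\Delta_{ij}(P_\omega(i),s)^2$ over $i,j$. Averaging over $s$ gives $\min_sQ_s\le1/12+1/(6p^2)$. Since $p^2\ge8/\gamma$, we have $c^2k\min_sQ_s\le1$. Hence $\ell_\omega\ge0$.

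For decoding, compute the vector

$$Z_{iv}=\max_s\Big|\frac1{12}-\frac1p\sum_j\Delta_{ij}(v,s)^2\Big|.$$

Fix $i$ and a frequency $l$, and consider $p^{-1}\sum_je^{2\pi\mathrm il(y_{ij}/c-jv/p)}$ as a vector indexed by $v$. By Parseval it has norm $1$ if $p\nmid l$. Otherwise its norm is at most $\sqrt p$. The triangle inequality gives $\|Z_{i\cdot}\|\le1/3$, so $\|Z\|\le q/3$.

If $\ell_\omega(y)\ge\gamma$, then for some $s$,

$$c^2kQ_s\le\Big(\frac{1-\gamma}{1-\gamma/4}\Big)^2\le1-\gamma.$$

Thus $Q_s\le1/12-\gamma/24$. It follows that $\langle E_\omega,Z\rangle\ge q\gamma/24\ge(\gamma/8)\|Z\|$, and Lemma 3 applies. ∎

**Lemma 7.** For each $U\ge2$ there are $1$-Lipschitz piecewise affine functions $A_\omega\ge0$, in dimension polynomial in $D$ and $\log U$, that climb at rate $1-6\theta$ wherever $A_\omega<U$. At a rational point, all $\omega$ with $A_\omega\ge1$ can be listed in polynomial time.

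*Proof.* Take $\eta=\theta$ and $J_0=\lceil2/\sqrt\theta\rceil$. Let the $u_i$ make successive $J_0$-step quarter turns from $e_1$ to $e_2$, from $e_2$ to $e_3$, and so on, until $a2^I>U$. Coordinate $l$ belongs to the support of $u_i$ only if

$$(l-2)J_0<i<lJ_0.$$

Apply Lemma 6 with $\gamma=\theta4^{-J_0}/3$. On disjoint blocks $y_l$, set

$$z_l=2^{lJ_0}\ell_\omega(2^{-lJ_0}y_l),\qquad A_\omega=\Psi(z).$$

A positive gap in coordinate $l$ implies $z_l<2^{lJ_0}$, so $z_l$ climbs at rate $1-\gamma$. Combine these directions with the weights $g_i/\|g_i\|$ of Lemma 5(b). The resulting rate is at least $1-6\theta$.

Suppose all the values of $\ell_\omega$ are below $\gamma$. On the support of $u_i$, the norm of $z$ is then below $\sqrt2\,\theta2^i/3<\theta2^{i-1}$. Lemma 5(a) gives $A_\omega=\psi_0<1$. Decoding every block therefore gives the list. ∎

### B.3. Proof of Proposition 2

**Labels.** For $1\le t\le2^m$, call $(t,v)$ *valid* if $\operatorname{val}(v)\ge t$ or $v$ is a local optimum. Put $v^+=v$ at local optima and $v^+=\operatorname{succ}(v)$ elsewhere. Then:

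- $(1,0^m)$ is valid;
- if $(t-1,v)$ is valid, so is $(t,v^+)$;
- if $(2^m,v)$ is valid, $v$ is a local optimum.

**Scales.** Put $\eta=\theta/m$, $J=\lceil2/\sqrt\eta\rceil$, $\zeta=\theta2^{-m}$ and $\Lambda_0=3/\zeta$. For $j=1,\dots,m$, let $R_j$ be the least power of two with $R_j\ge2\Lambda_{j-1}/\eta$, and put $\Lambda_j=2^JR_j$. Set $T=4\Lambda_m$ and $T_j=2^{m-j}T$. All these numbers have polynomial bit length.

**Leaves.** Apply Lemma 7 to labels, with $U=T_0+3$. Divide $x$ into *registers* $x^0,\dots,x^m$. Let $\nu(t)$ be the exponent of $2$ in $t$, and write $A_{t,v}(x)=A_{(t,v)}(x^{\nu(t)})$.

Using a second copy $x'$ of the variables, let $M_t(x,x')$ be the maximum of $0$ and the terms

$$A_{t,v}(x)-2\qquad\text{for valid }(t,v), \tag{5}$$

$$A_{t,v^+}(x)-\big(3-\zeta A_{t-1,v}(x')\big)_+\qquad\text{for valid }(t-1,v). \tag{6}$$

For $t=1$, replace (6) by $A_{1,0^m}(x)$.

**Tree.** Define $\Psi_j$ as in B.1, using one $J$-step quarter turn followed by $u_i=(0,1)$ for $J<i\le I_j$, where $2^{I_j}R_j=2T_j$. Put $H_{0,t}=M_t$. For $2^j\mid t$, put

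$$H_{j,t}=R_j\Psi_j(C/R_j,\ B/R_j),\qquad C=H_{j-1,t-2^{j-1}},\quad B=H_{j-1,t}.$$

This node covers the leaves in $(t-2^j,t]$. Finally, set $F(x)=H_{m,2^m}(x,x)$.

Call a node *large* if $H_{j,t}>\Lambda_j$. Call it *ready* if $t=2^j$ or the preceding leaf $M_{t-2^j}$ is large. Holding $x'$ fixed, we prove three claims by induction on $j$.

**Claim 1.** *If a node is large, so is its last leaf, and the node locally depends only on register $\nu(t)$.*

This is immediate for leaves. At a large internal node, every maximizing index exceeds $J$. The node is therefore locally a function of $B$ alone. Lemma 5(a) gives $B\ge\eta R_j>\Lambda_{j-1}$, and induction applies.

**Claim 2.** *Every node is $1$-Lipschitz in $x$.*

If neither child is large, Lemma 5(a) shows that $0$ is the only maximizing index. Locally the node equals $aC$.

Otherwise the children locally depend on disjoint registers. Indeed, the leaves of $C$ use registers at most $j-1$, and its last leaf uses $j-1$. The leaves of $B$ use registers at most $j-2$, except for its last leaf, which uses $\nu(t)\ge j$. Claim 1, applied to either large child, gives disjointness. Hence $(C,B)$ is locally $1$-Lipschitz, and so is the node.

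**Claim 3.** *At $x=x'$, a ready or large node with $H_{j,t}<T_j$ climbs in $x$ at rate $(1-6\theta)(1-5\eta)^j$.*

A ready leaf has a term (6) with zero penalty, and that term is nonnegative. Thus a ready or large leaf attains its maximum at a term (5) or (6). Lemma 7 applies to that term.

At an internal node, take $i$ and $g_i$ from Lemma 5(b). A child with a positive gap is below $2^{I_j}R_j=T_{j-1}$. We check that it is ready or large.

- If $C$ has a positive gap, then $i<J$. The node is not large, so it is ready. Hence $C$ is ready.
- If $B$ has a positive gap, then $i\ge1$, so some child is large. Either $B$ is large, or $C$ is large and Claim 1 makes $B$ ready.

If $i=0$, use the direction for $C$. If $i\ge1$, the children locally use disjoint registers. Restrict their directions to those registers and combine them with the weights $g_i/\|g_i\|$. This proves the claim.

**Slope and decoding.** Each leaf is $\zeta$-Lipschitz in $x'$, and each level multiplies this bound by at most $\sqrt2$. The root is therefore $\theta$-Lipschitz in $x'$. It is always ready. Consequently $F$ is $(1+\theta)$-Lipschitz and climbs at rate $1-O(\theta)$ below $T$.

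If $F(x)>T/4$, Claim 1 makes the last leaf large. Lemma 7 then lists a valid label $(2^m,v)$.

**Computation.** At a point $x^\circ$ of the grid of spacing $1/n$, list the labels with $A_{t,v}(x^\circ)\ge1$. If $\|x-x^\circ\|_\infty\le1/n$, every unlisted label has $A_{t,v}(x)<2$. Its term (5) is negative. The term (6) that it generates has penalty at least $2$, so is dominated by a term (5).

All these terms may be discarded. Only polynomially many leaves remain nonzero, and subtrees with only zero leaves vanish. In this neighborhood each distance to $\mathbb Z$ in Lemma 6 is a minimum over at most five integers. We obtain a local circuit of polynomial size, with denominators fixed in advance. Lemma 4 gives the required circuit.

The direction in Claim 3 is computed by following its proof. The recursion branches only when one child is large, and below a large child it follows a single path. It thus visits $O(m^2)$ nodes. Rounding the direction to a rational vector within $\theta$ loses $O(\theta)$ in rate. ∎

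## Appendix C: The SVM and the Remaining Proofs

### C.1. Proof of Lemma 1

**A quadratic program.** Write the circuit as gates $a_1,\dots,a_g$. Each $a_i$ is affine in $x$ and the earlier values $z_j^\pm=(\pm a_j)_+$. Arrange that $a_1=1$ and $a_g=f(x)$.

Rescale gate $i$ by $\tau^i$. Every coefficient then acquires a factor of at most $\tau$. Consider

$$\mathcal E(x,z)=\sum_i\Big[\tfrac12\big(z_i^+-z_i^--a_i(x,z)\big)^2+z_i^+z_i^-\Big].$$

On $z\ge0$ this is nonnegative, and it vanishes exactly at the gate values. Up to terms independent of $z$,

$$\mathcal E=\tfrac12z^\top Qz-z^\top(Bx+v).$$

As $\tau\to0$, we have $Q\to I$ and $B,v\to0$.

Let $e$ be the coordinate vector of $z_g^+$, and fix a rational $\rho\in(0,1/2]$. Choose $\tau=2^{-\mathrm{poly}}$ so that the entries of $z$ sum to less than $1$ on $\Omega$ and

$$Q'=Q-\rho^2ee^\top-BB^\top-4vv^\top$$

is strictly diagonally dominant with positive diagonal.

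Then $Q'$ is a nonnegative rational combination of matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Each positive rational $s/t=st/t^2$ is a sum of polynomially many rational squares, by the binary expansion of $st$. Hence we can compute a rational $W'$ with $W'^\top W'=Q'$.

**The training set.** Define

$$W=\begin{pmatrix}\rho e^\top\\0\\B^\top\\2v^\top\\W'\end{pmatrix},\qquad
X_0=\begin{pmatrix}0\\0\\x\\1/2\\0\end{pmatrix}.$$

Then $W^\top W=Q$ and $W^\top X_0=Bx+v$. The gate values therefore minimize $\|Wz-X_0\|$ over $z\ge0$.

Give label $+1$ to the origin and to each column of $W$, and label $-1$ to $X_0$. We claim that

$$w=Wz-X_0,\qquad b=1$$

solves (1). Take margin multipliers $z$ for the columns, $1-\mathbf1^\top z$ for the origin, and $1$ for $X_0$. They satisfy stationarity in $w$ and $b$. The multiplier of the origin lies in $(0,1)$, because the first gate is positive.

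The origin has margin exactly $1$. Optimality of $z$ gives $W^\top w\ge0$ and $z^\top W^\top w=0$, which are the conditions for the columns. Finally, $\|w\|\le\|X_0\|<1$, so $\xi_0=2+\langle w,X_0\rangle>0$. All other slacks are zero, and the KKT conditions hold.

We obtain $w_1=\rho\tau^gf(x)$ and $w_2=0$. Decreasing $\rho$ gives any smaller scale.

**Stability.** Consider a linear dependence among the active gradients. The coordinate $\xi_0$ eliminates the margin constraint of $X_0$. The coordinates $w$ eliminate those of the independent columns of $W$, and $b$ eliminates that of the origin. The remaining gradients are distinct coordinate vectors.

All bounds $\xi_i\ge0$ with $i\ne0$ have positive multipliers, as do the margin constraints of the origin and $X_0$. A direction tangent to these constraints with $\Delta w=0$ must vanish. The Hessian form $\|\Delta w\|^2$ is therefore positive definite on their tangent space. This proves the second-order condition and, by convexity, uniqueness. ∎

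### C.2. Proofs of Theorems 1 and 3(a)

Put $\beta=\sqrt{\sigma/2}$. Assumption 1 says that $r$ has a descent direction of slope at least $\beta$ at interior points where $r>0$. Assumption 3 says that $r(0)/\beta\le\delta/4$. The pieces of $r$ come from linear KKT systems, so their bounding hyperplanes have polynomial bit length.

**Proof of Theorem 1.** Let $\|x\|+r(x)/\beta<\delta$. For $\beta'<\beta$ close to $\beta$, minimize $r(z)+\beta'\|z-x\|$ over $\Omega$. A minimizer lies within $r(x)/\beta'$ of $x$, hence in the interior. Assumption 1 forces $r(z)=0$. Letting $\beta'\to\beta$ gives a zero within $r(x)/\beta$ of $x$. This applies at $x=0$.

Now let $L=\sigma$, so that $r$ is $\beta$-Lipschitz. Suppose $r(x)>0$ and let $d$ be a steepest unit direction. For small $t>0$, we have $r(x+td)=r(x)-\beta t$. Some zero $z$ thus satisfies

$$\|z-x-td\|\le r(x)/\beta-t,\qquad\|z-x\|\ge r(x)/\beta.$$

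Equality in the triangle inequality gives $z=x+(r(x)/\beta)d$. The prescribed step is $-DG(x)(d)/L=r(x)/\beta$.

For the algorithm, take $x=(\tau,\tau^2,\dots,\tau^n)$ with $\tau=2^{-\mathrm{poly}}$ small enough to avoid all bounding hyperplanes. Smaller difference quotients give $\nabla r(x)$ exactly. Unless $r(x)=0$ already, output $x-r(x)\nabla r(x)/\|\nabla r(x)\|^2$. ∎

**Proof of Theorem 3(a).** Let $N$ have accuracy $1/10$, choose a rational $\lambda\in[\beta/2,3\beta/4]$, and put $\Phi=r+\lambda N$. For each active set, minimize $\Phi$ subject to its KKT system and $N(x)\le\delta/2$. This is a linear program of polynomial size.

The states of the local search are the active sets with optimal value at most $\Phi(0)$. The active set at $0$ is one of them.

Let $x$ be the optimizer computed for a state. If $r(x)>0$, then $N(x)<r(0)/\lambda\le\delta/2$. The direction routine gives a direction along which $\Phi$ strictly decreases. A step of length $2^{-\mathrm{poly}}$ stays feasible and stops before the next kink. The active set at the new point is a better state. Every locally optimal state therefore gives $r(x)=0$. ∎

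### C.3. Proof of Corollary 1

In each finite family below, use the same $\mu$ for all instances. The constants $\sigma$ and $L$ then reveal nothing about the hidden choice.

**(a)** In A.2, replace the encoded assignments by one uniform vector $E\in\{\pm k^{-1/2}\}^k$, with $k$ a square. The Lipschitz and climbing proofs are unchanged.

Fix the algorithm's randomness and run it on the function with $H\equiv0$, counting its output as a query. This run finds no improvement. The true answers agree with it unless a nonzero block $y$ of a queried point or direction has $\langle E,y\rangle\ge\theta\|y\|/2$. By Hoeffding's inequality, this has probability at most $2Ke^{-\theta^2k/8}$ per query. Since $n=Kk$, the bound follows.

**(b)** In B.3, let $v_1=0^m$ and choose $v_2,\dots,v_{2^m}$ independently and uniformly. Declare only the labels $(t,v_t)$ valid, each with the next as its successor. The three claims hold unchanged.

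A *test* of a label reveals whether it is valid and, if so, its successor. By the computation in B.3, polynomially many tests determine the germ at a queried point. A point that halves $G$ leads, with polynomially many more tests, to a successful test of the last label.

Among $Q\le2^m/4$ tests, the probability of guessing a valid label not yet revealed is at most $Q/(2^m-Q)\le1/3$. Without such a guess, only labels with $t\le Q+1$ are revealed. Hence $2^m/\operatorname{poly}(m)$ queries are necessary, while $n$ is polynomial in $m$. ∎
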